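# The complexity of reliable conditional independence in tree-dependency structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Under imprecise probabilities, Chow and Liu's method yields a set of plausible dependency trees. Zaffalon showed how to infer edges that all these trees share. This paper determines how far such inference can be extended from edges to conditional dependences and independences. When the edges carry an arbitrary partial order, both questions are coNP-complete, even with one conditioning variable. When the weights range independently over intervals, the two questions differ. The common dependences among $k$ variables, for all conditioning sets, are determined in time $O(k^3)$. A common independence with a fixed number $q$ of conditioning variables is decided in time $O(k^{q+2})$. Under the strong exponential time hypothesis, this exponent is optimal up to an additive constant: time $O(k^{q-2-\gamma})$ is impossible for every $q\ge5$ and $\gamma>0$. For $q\ge15$, the same lower bound holds on samples of binary variables under the imprecise Dirichlet model, with any fixed rational prior strength.

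## 1 Introduction

Suppose that $k$ binary variables have been observed jointly $N$ times, and that their distribution is to be approximated by a tree. Chow and Liu [3] showed that the best tree is a maximum spanning tree for the pairwise mutual information. Under Walley's imprecise Dirichlet model (IDM) [11], these weights are only partly determined, and a whole set of trees is plausible. Zaffalon [13] proposed to report the *common pattern*, made of the edges present in every plausible tree, and gave an $O(k^3)$ algorithm that finds a subset of it.

Much of the use of a dependency structure lies in its separations. Variables $X$ and $Z$ are independent given a set $W$ when the tree path between them meets $W$. The converse holds for a strictly positive binary distribution whose Markov network is that tree [2]. It is therefore natural to ask which independences, and which dependences, are encoded by every plausible tree. We call these *reliable*. Like the common pattern, they are statements about the approximating trees.

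The answers are as follows, with $q=|W|$.

| Information on the edges | Reliable dependence | Reliable independence |
|---|---|---|
| Arbitrary partial order | coNP-complete for $q=1$ | coNP-complete for $q=1$ |
| Interval weights | $O(k^3)$ preprocessing, then $O(q)$ per query | $O(q2^qk^{q+2})$; coNP-complete for unbounded $q$ |

The main result is that the factor $k^q$ in the last entry is necessary, up to a fixed power of $k$, under the strong exponential time hypothesis (SETH). This remains true when the weights come from binary data and the IDM.

Section 2 gives the definitions. Sections 3–5 concern graphs only: they contain the hardness result for partial orders, the algorithms for intervals, and the main lower bound. Section 6 builds samples that realize the hard graphs.

The closest earlier results concern single edges or the plausibility of a given tree. Zaffalon and Hutter [14] compute the full common pattern of a partial order in time $O(k^4)$. Yaman, Karaşan and Pınar [12] characterize, for interval weights, the plausible trees and the edges lying in some or all of them; see also Aron and Van Hentenryck [1]. Joseph [8] finds the edges lying in some plausible tree of a partial order. I know of no earlier treatment of separation. The reduction in Section 5 develops the idea of paths with forbidden pairs of nodes, due to Gabow, Maheshwari and Osterweil [5]. The passage from satisfiability to set cover is that of Pătraşcu and Williams [10].

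## 2 Technical introduction

Let $G=\langle V,E\rangle$ be a connected simple graph with $k$ nodes and a strict partial order, called dominance, on its edges. Any total order extending dominance determines a tree by Kruskal's rule: scan the edges from greatest to least, and keep those that close no cycle. As in [13], these trees are called *plausible* and form the set $S$. Adding edges dominated by all the existing ones does not change $S$, so our examples extend to complete graphs.

Write $T[a,b]$ for the path between $a$ and $b$ in a tree or path $T$. A query consists of distinct nodes $X,Z$ and a nonempty set $W$ containing neither. It is a *reliable independence* if $T[X,Z]$ meets $W$ for every $T\in S$. It is a *reliable dependence* if this happens for no $T\in S$.

With *interval weights*, each edge $e$ has an interval $[l_e,u_e]$, and $e$ dominates $f$ when $l_e>u_f$. Then $S$ consists exactly of the maximum spanning trees for weights chosen in the intervals. Indeed, sorting any such weights extends dominance, however ties are broken. Conversely, an extension $e_1,e_2,\dots$ is compatible with the weights $w(e_j)=\min_{i\le j}u_{e_i}$, which lie in their intervals.

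We use the standard bottleneck property. If $T$ is a maximum spanning tree for $w$, and $Q$ is any walk between distinct nodes $a,b$, then

$$\min_{e\in T[a,b]}w(e)\ \ge\ \min_{f\in Q}w(f).\tag{1}$$

Otherwise, exchanging the lightest edge of $T[a,b]$ for a suitable edge of $Q$ would improve $T$.

Information about single edges does not settle our queries. Take triangles $YAA'$ and $YBB'$ with all intervals $[2,3]$, and edges $AC,BC$ with intervals $[0,1]$. The common pattern is empty, and every edge is in some plausible tree. Yet $A$ and $B$ are reliably independent given $Y$, and reliably dependent given $C$. Giving all eight edges the same interval destroys both statements, while leaving the common and possible edges unchanged.

Two questions arise: (i) does a partial order suffice to infer reliable statements efficiently, as it does for edges? (ii) What is their cost for interval weights, and for the IDM?

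## 3 Identifying reliable statements

Unless P = NP, the answer to question (i) is negative.

**Theorem 1** *For arbitrary partial orders, deciding reliable independence and deciding reliable dependence are both coNP-complete, even when $|W|=1$.*

**Proof.** A total order certifies that a statement is not reliable, so both problems are in coNP.

Take a 3-CNF formula with $\nu\ge2$ variables. Create nodes $X=v_0,v_1,\dots,v_\nu=Z$. Join $v_{i-1}$ to $v_i$ by two paths of length two, one for each value of variable $i$. Call this part the chain. Add a node $Y$, the edge $XY$, and for each clause a new path from $Y$ to $Z$ with one edge per literal.

Let $XY$ dominate all chain edges. Let each literal edge dominate the two chain edges of the value that falsifies it. There are no other relations. We show that some plausible tree joins $X$ to $Z$ along the chain iff the formula is satisfiable.

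(⇐) Given a satisfying assignment, scan first $XY$, then the falsified literal edges, and then the chain path of the assignment. This begins a total order extending dominance. These edges contain no whole clause path, so they form a forest and are all kept.

(⇒) Suppose that $T[X,Z]$ follows the chain and that its assignment falsifies a clause. Each edge of the route through $Y$ and that clause dominates an edge of $T[X,Z]$. This contradicts (1) for distinct weights representing the total order.

Thus the formula is unsatisfiable iff $X,Z$ are reliably independent given $Y$, and also iff they are reliably dependent given $v_1$. ∎

From now until Section 6, the weights are intervals. For $y\in W$ and $a\notin W$, define

$$h_y(a)=\max_Q\ \min_{e\in Q}l_e,$$

where $Q$ ranges over the paths from $a$ to $y$ in $G$. Call a walk from $X$ to $Z$ in $G-W$ *admissible* if

$$\min\{h_y(a),h_y(b)\}\le u_e\tag{2}$$

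whenever $y\in W$ and the walk traverses $e$ between a visit to $a$ and a visit to $b$.

**Theorem 2** *For interval weights, some plausible tree has its path from $X$ to $Z$ outside $W$ iff there is an admissible walk.*

**Proof.**

(⇐) Give the edges of the walk their upper weights and all other edges their lower weights. Apply Kruskal's rule, breaking ties in favor of the walk, and call the result $T$.

Suppose that $y\in W$ lies on $T[X,Z]$. Let $a,b$ be the nodes of the walk nearest to $y$ along this path, one on each side. No edge of $T[a,b]$ belongs to the walk. If $g$ is the last edge of $T[a,b]$ to be scanned, then $h_y(a),h_y(b)\ge l_g$. By (2), all edges of a portion of the walk joining $a$ and $b$ are scanned before $g$. Hence $a,b$ are already connected when $g$ is scanned, which contradicts $g\in T[a,b]$.

(⇒) For nodes $a,b$ on the tree path, there is a walk from $a$ through $y$ to $b$ whose weights are all at least $\min\{h_y(a),h_y(b)\}$. By (1), the tree path is admissible. ∎

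## 4 Detection algorithms

A dependence given $W$ is reliable iff it is reliable given each single node of $W$. We therefore fix a node $Y$ and compute the pairs that no plausible tree separates at $Y$.

Each edge $e$ *opens* at value $u_e$ and *closes* at value $l_e$. Process these events by decreasing value, with openings first in case of equality. The algorithm maintains a partition of $V$ into *classes*. Let $\Gamma$ be the graph on the classes formed by all edges opened so far, including those already closed.

The *core* consists of $\{Y\}$ and all classes sharing a block of $\Gamma$ with it. Here a block is a maximal 2-connected subgraph or a bridge. Equivalently, a class other than $\{Y\}$ is in the core when it is adjacent to $\{Y\}$ or lies on a cycle through it.

**Algorithm 3**

1. LET each node be a class, and LET $\Gamma$ have no edges.
2. FOR each event, in order:
   - (a) IF it opens $e$ THEN add $e$ to $\Gamma$.
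   - (b) IF it closes $e$, and the ends of $e$ are in different classes that are not both in the core, THEN merge these classes.
3. Output the classes.

The class $\{Y\}$ is never merged. The following properties are consequences of the block decomposition.

- **(C1)** Any two distinct core classes are joined by a simple path containing $\{Y\}$; within one block, this is Menger's theorem. Every simple path between core classes stays in the core.
- **(C2)** An opening can only enlarge the core. A merge contracts an edge in a block not containing $\{Y\}$. It thus leaves the core unchanged, except that a core class may absorb a class from outside.

**Theorem 4** *For interval weights, two nodes other than $Y$ are reliably dependent given $Y$ iff Algorithm 3 puts them in the same class.*

**Proof.** Define a *run* as follows. It builds a forest $F$, initially without edges, as the events occur. It may add an edge at any time between its opening and its closing, provided that no cycle results. It must add the edge at its closing if the ends are still disconnected.

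The final forests of runs are exactly the plausible trees. In one direction, order the edges by their time of addition, or of closing if they are never added. This order extends dominance. In the other, examine each edge at its chosen weight, between the openings and the closings at that value.

By step 2(b) and (C2), we also have:

- **(C3)** A closed edge has both ends in one class, or both ends in core classes.

(⇐) We show by induction that, in every run, each class other than $\{Y\}$ lies in one component of $F-Y$. Suppose that closing $ab$ causes a merge. The nodes $a,b$ are now connected in $F$. If their path passed through $Y$, its two branches at $Y$ would meet disjoint sets of classes, by induction. Together with $ab$, they would give a cycle of $\Gamma$ through $\{Y\}$ and the classes of $a$ and $b$. Both classes would be in the core, a contradiction.

(⇒) Call a run *tidy* if each class induces a connected subgraph of $F$, and every edge of $F$ between different classes joins two core classes. In a tidy run, each class outside the core is a whole component of $F$. We prove the following by induction on the events:

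> A tidy run exists. Moreover, for any two distinct core classes, some tidy run joins them by a path containing $\{Y\}$ in the forest obtained by contracting the classes.

This holds initially. A closing without a merge preserves it, since an edge can then be added only between core classes. At a closing with a merge, one of the two classes is a whole component of $F$. The edge is therefore added and the merged class is connected, so the assertion follows from (C2).

An opening preserves tidiness. Let $A,B$ be distinct classes of the new core, and take the path given by (C1). Follow it from each end to the first class of the old core, reaching $A'$ and $B'$. These classes are distinct unless both are $\{Y\}$. Take the tidy run for $A',B'$, or any tidy run in the latter case.

Each edge of the two segments just followed has an end outside the old core, so by (C3) it has not closed. The classes on these segments, other than $A',B'$, are distinct components of $F$. We may therefore add both segments now. The resulting run is tidy and joins $A$ to $B$ through $\{Y\}$. This completes the induction.

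At the end all edges are closed. Since $G$ is connected, (C3) puts every class in the core. Nodes in different classes are thus separated by $Y$ in some plausible tree. ∎

Independence does not reduce to single nodes, because different trees may use different members of $W$. Here we use Theorem 2.

**Proposition 5** *For interval weights, reliable independence given $q$ nodes can be decided in time $O(q2^qk^{q+2})$.*

**Proof.** By (1), the functions $h_y$ can be read from a maximum spanning tree for the lower weights. Condition (2) says that, if the largest value of $h_y$ seen before an edge $e$ exceeds $u_e$, then all later values must be at most $u_e$.

For each $y$, follow the walk with a small automaton. Initially it stores the largest value $m$ of $h_y$ seen so far. On first traversing an edge with $u_e<m$, it replaces this by the ceiling $c=u_e$. Each later edge $f$ replaces $c$ by $\min\{c,u_f\}$. Once there is a ceiling, the automaton rejects any node with $h_y>c$. This checks (2) exactly: a later edge with $u_f<c$ also has $u_f<m$, while one with $u_f\ge c$ adds no restriction.

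The ceiling can be rounded down to a value of $h_y$, with rejection if there is none. Each automaton thus has at most $2k$ states. Search the product of $G-W$ with the $q$ automata. It has at most $k(2k)^q$ states, each with at most $k$ transitions. After precomputing the roundings, each transition costs $O(q)$. ∎

### 4.1 Computational complexity

Once the events are sorted, Algorithm 3 can be run in time $O(k^2)$. Keep a spanning forest $\Phi$ of $\Gamma$, and a set of *marked* classes inducing a subtree of $\Phi$ that contains $\{Y\}$. Label every class in the component of $\{Y\}$ by its nearest marked class in $\Phi$.

When an opening joins two components, add the edge to $\Phi$; if that edge is incident with $Y$, mark its other end. After every opening, restore the following condition: each edge of $\Gamma$ whose ends have different labels has both ends marked. To repair a violation, mark the paths of $\Phi$ from the two ends to their labels, and recompute the labels.

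By (C1), only core classes get marked. Conversely, all neighbors of $\{Y\}$ get marked. Once the condition holds, each labeled but unmarked class is separated from $\{Y\}$ by its label. Hence the marked classes are exactly the core.

Two classes to be merged have the same label or no label. Identify them in $\Phi$ and delete an edge of the resulting cycle or loop. This preserves the labels.

There are $O(k)$ insertions into $\Phi$, repairs and merges, each costing $O(k)$. Violations are found by checking each edge when it opens, and each pair of nodes when they first receive different labels. Different labels remain different, so this costs $O(k^2)$ altogether.

Repeating for every $Y$ takes time $O(k^3)$. A dependence query then requires only $q$ comparisons of classes.

## 5 A lower bound for reliable independence

We reduce from set cover. An instance consists of subsets $F_0,\dots,F_{K-1}$ of $\{1,\dots,d\}$, with $K\ge2$, and a positive integer $r\le K$. It asks whether $r$ of the sets, with repetitions allowed, cover all elements. Put $F_v=\emptyset$ for $v\ge K$, and define

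$$n=r+1,\qquad L=r(K-1),\qquad D=2L+2,\qquad J=n(d+1).$$

The conditioning set will be $W=\{y_0,\dots,y_n\}$, so $q=r+2$.

The idea is that a path avoiding $W$ first selects numbers $x_1,\dots,x_n$ with sum $L$. For each element to be covered, it then reports $n$ numbers. The node $y_i$ prevents the $i$-th report from exceeding $x_i$, and $y_0$ forces the reports to sum to at least $L$. All reports must therefore be truthful. This lets us spend only one conditioning node per selected set, apart from two extra nodes.

### 5.1 The construction

Arrange nodes in layers $A_1,B_1,\dots,A_J,B_J,\{Z\}$. Edges between $A_j$ and $B_j$ are the *gates* of stage $j$. Other edges between consecutive layers are *links*.

*Selection stages, $1\le j\le n$.* Both layers are copies of $\{0,\dots,L\}$, except that $A_1=\{0\}$ and $B_n=\{L\}$. The node of $A_1$ is $X$. A gate joins $\sigma\in A_j$ to $\sigma'\in B_j$ whenever $\sigma\le\sigma'$. For $j<n$, links join equal elements of $B_j$ and $A_{j+1}$.

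*Checking stages, $j=zn+i$ with $1\le z\le d$ and $1\le i\le n$.* Both layers are copies of $\{0,\dots,L\}\times\{0,1\}$, except that $A_j=\{(0,0)\}$ when $i=1$. The second coordinate is a *flag*. For every $v$, a gate joins $(p,f)\in A_j$ to $(v,f')\in B_j$, where

$$f'=1\iff f=1\ \text{ or }\ (i\le r\text{ and }z\in F_v).$$

When $i=n$, keep only the gates with $p+v\ge L$ and $f'=1$. When $i<n$, link all nodes of $B_j$ and $A_{j+1}$ that have equal flags.

Whenever $n$ divides $j$, the layer after $B_j$ has a single node. Link it to all of $B_j$.

*Levels.* Define

$$\beta_j=jD\quad(j\le n),\qquad \beta_j=(J+n+1-j)D\quad(j>n).$$

In selection stages, let $\varphi(\sigma)=-\sigma$ on $A_j$ and $\varphi(\sigma)=\sigma$ on $B_j$. In checking stages, let $\varphi$ be the first coordinate. Let $\varphi(Z)=0$.

A gate $ab$ of stage $j$ has level $\beta_j+\varphi(a)+\varphi(b)$, which lies in $[\beta_j,\beta_j+D-2]$. A link $ab$ has level $(J+2)D+\varphi(a)+\varphi(b)$, which exceeds every gate level.

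*Ties.* To tie a node $a$ to $y\in W$, add a new node $c_a$ and edges $ac_a,c_ay$. Make the following ties.

| Node | Tied to | Level |
|---|---|---|
| Any node of $A_j$, $j\le n$ | $y_j$ | $\beta_j+D-\frac12$ |
| $(p,f)\in A_j$, $j>n$ | $y_0$ | $\beta_j+D+p-\frac12$ |
| $(v,f)\in B_j$, $j=zn+i>n$ | $y_i$ | $\beta_i+v-\frac12$ |

*Intervals.* Put $\varepsilon=1/(4(J+3)D)$ and $\delta=\varepsilon/5$. Every level $\lambda$ satisfies $0<\varepsilon\lambda<1/4$. A gate or link of level $\lambda$ gets the interval $[\varepsilon\lambda-1,\varepsilon\lambda]$. In a tie of level $\lambda$, the edge $ac_a$ gets $[\varepsilon\lambda,\varepsilon\lambda+1]$. The edge $c_ay$ gets a unit interval with lower end at least 1, specified below.

The graph is connected and has $k=O(dr^2K)$ nodes. Since $k\ge JD/2$, we have $1/\delta=O(k)$.

Section 6 needs the intervals to have the form

$$[l_{ab},u_{ab}]=[\pi(a)+\pi(b),\ \pi(a)+\pi(b)+1],\qquad |\pi(a)|=O(k).\tag{3}$$

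On each layer, take $\pi$ to be $\varepsilon\varphi$ plus a constant, and solve for the constants successively, starting from zero. Choose each $\pi(c_a)$ to give $ac_a$ its required interval. Finally, choose the values $\pi(y)=O(k)$ large enough, and let (3) define the intervals of the edges $c_ay$.

### 5.2 Correctness

For a distribution $t$ on $\{-1,1\}^V$, write $t(e)$ for the probability that the two ends of $e$ take equal values.

**Proposition 6** *The construction has the following properties.*

*(a) Suppose that each weight is within $\delta$ of its interval, and that some maximum spanning tree joins $X$ to $Z$ outside $W$. Then a cover exists.*

*(b) If a cover exists, there is a distribution $t$ such that, for all weights within $\delta$ of $l_e+t(e)$, every maximum spanning tree joins $X$ to $Z$ outside $W$.*

**Proof.**

(a) The tree path $P$ consists of gates and links. Suppose that two of its nodes are tied to the same member of $W$, at levels $\lambda_1,\lambda_2$. Applying (1) to the two ties shows that every edge of $P$ between these nodes has level $\lambda\ge\min\{\lambda_1,\lambda_2\}-2/5$. Edge levels are integers and tie levels are not, each being an integer minus $\frac12$. Hence

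$$\lambda>\min\{\lambda_1,\lambda_2\}.\tag{4}$$

All nodes of $A_j$ are tied to one member of $W$, at levels above the gates of stage $j$. By (4), $P$ cannot return to $A_j$ after taking such a gate. It therefore takes exactly one gate $a_jb_j$ at each stage, in order. Between consecutive gates it uses only links. These preserve the number between selection stages, and the flag within the checks of one element.

Let $\beta_i+x_i$ be the level of the gate taken at stage $i\le n$. Then $x_i\ge0$ and $\sum_i x_i=L$.

Fix an element $z$, and write $p_i,v_i$ for the first coordinates of $a_{zn+i},b_{zn+i}$. Applying (4) to $a_i$, $b_{zn+i}$ and the gate of stage $i$ gives

$$v_i\le x_i.$$

For $j=zn+i$ with $i<n$, the smaller tie level of $a_j,a_{j+1}$ is $\beta_j+p_{i+1}-\frac12$. The gate between them has level $\beta_j+p_i+v_i$, so (4) gives

$$p_{i+1}\le p_i+v_i.$$

Since $p_1=0$ and $p_n+v_n\ge L$, we obtain $\sum_i v_i\ge L$. Thus $v_i=x_i$ for all $i$. The flag starts at 0 and ends at 1, so $z\in F_{x_i}$ for some $i\le r$. This holds for every $z$, and a cover exists.

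(b) Let $F_{x_1},\dots,F_{x_r}$ be a cover, and put $x_n=L-\sum_{i\le r}x_i\ge0$. Take the path $P$ with one node $a_j$ or $b_j$ in each layer, as follows. At selection stage $i$, it increases the number by $x_i$. At checking stage $zn+i$, it uses $p=x_1+\dots+x_{i-1}$ and $v=x_i$. The required gates exist because the sets form a cover.

Under $t$, let the nodes of $P$ have value 1. Let the other layer nodes and the members of $W$ be independent fair signs, and give $c_a$ the value opposite to $a$. Up to an error $\delta$:

- an edge of $P$ of level $\lambda$ has weight $\varepsilon\lambda$;
- any other gate or link has weight at most $-1/4$;
- the edge $ac_a$ of a tie of level $\lambda$ has weight $\varepsilon\lambda$.

A *bypass* is a path joining two nodes $a,b$ of $P$, with no edges or interior nodes in $P$. We claim that each bypass has an edge lighter than every edge of $P[a,b]$. This is clear if it uses a gate or link. Otherwise it consists of two ties to the same member of $W$. As $2\delta<\varepsilon/2$, it suffices to find a tie whose level is at least $\frac12$ below all levels on $P[a,b]$.

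If the member is $y_i$ with $i\ge1$, one of the ties has level $\beta_i+x_i-\frac12$. The segment $P[a,b]$ lies after $a_i$, where all levels are at least $\beta_i+x_i$.

If it is $y_0$, the ends are $a_j,a_{j'}$ with $n<j<j'$. The lowest level between them is that of the gate of stage $j'-1$, say $\beta_{j'-1}+p+v$. The tie of $a_{j'}$ has level $\beta_{j'-1}+p'-\frac12$, with $p'$ equal to $p+v$ or to 0. This proves the claim.

Suppose that a maximum spanning tree omits an edge $e$ of $P$. The tree path between the ends of $e$ must contain a bypass joining the two components of $P-e$. That bypass has an edge lighter than $e$, contradicting (1). Hence every maximum spanning tree contains $P$. ∎

SETH [7] asserts that there is no $\gamma>0$ such that, for every fixed clause width, satisfiability on $\nu$ variables can be decided in time $O(2^{(1-\gamma)\nu})$.

**Theorem 7** *For interval weights, even when all intervals have length one:*

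*(a) Deciding reliable independence is coNP-complete when $q$ is part of the input.*

*(b) Unless $\mathrm{FPT}=\mathrm{W}[2]$, it cannot be decided in time $f(q)k^{O(1)}$ for any computable $f$.*

*(c) Under SETH, it cannot be decided in time $O(k^{q-2-\gamma})$ for any fixed $q\ge5$ and $\gamma>0$.*

**Proof.** The weights $l_e+t(e)$ lie in their intervals. By Proposition 6, the independence is reliable iff there is no cover. Set cover is NP-complete [9], and W[2]-hard with parameter $r$ [4]. Since $q=r+2$, this gives (a) and (b).

For (c), follow [10] and split the $\nu$ variables of a formula of fixed clause width into $r=q-2$ nearly equal groups. Create an element for each clause and each group. For each assignment to a group, create a set containing that group's element and the clauses that the assignment satisfies. There is a cover by $r$ sets iff the formula is satisfiable.

Our graph has $k\le2^{\nu/r}\,\mathrm{poly}(\nu)$ nodes and is built in time $k^{2+o(1)}$. Since $r\ge3$, an $O(k^{r-\gamma})$ algorithm would decide satisfiability in time $O(2^{(1-\gamma')\nu})$, with $\gamma'>0$ independent of the clause width. ∎

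## 6 The lower bound under the IDM

Mutual information values on different edges are logically related, so it remains to show that the hard instances can arise from data.

### 6.1 Plausible trees of a sample

Code the variables by $\pm1$ and fix a rational prior strength $s>0$. A prior of the IDM is specified by a strictly positive distribution $t$ on $\{-1,1\}^k$. If $\mathbf n$ is the vector of counts, the posterior mean is $(\mathbf n+st)/(N+s)$. As in equation (5) of [13], let $\mu_e(t)$ be the mutual information of the ends of $e$ under this mean.

There are three natural sets of trees.

- $S_{\rm joint}$ contains the maximum spanning trees for $\mu(t)$, as $t$ varies.
- $S_{\rm dom}$ is the set defined in [13]: $e$ dominates $f$ when $\mu_e(t)>\mu_f(t)$ for all $t$.
- $S_{\rm int}$ is the set for the intervals $[\inf_t\mu_e(t),\sup_t\mu_e(t)]$.

The definitions give $S_{\rm joint}\subseteq S_{\rm dom}\subseteq S_{\rm int}$. The lower bound will hold for all three.

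### 6.2 Construction of the sample

**Proposition 8** *Let $G$ be a graph on $k$ nodes with rational node values $\pi$. Let $M\ge\max\{k,\max|\pi|\}$ be an integer, sufficiently large in terms of $s$. There are a binary sample of size $N=O(M^{11})$, and numbers $C_0$ and $C_1>0$, such that the rescaled weights $w_e(t)=C_1\mu_e(t)-C_0$ satisfy, for all $t$,*

$$|w_{ab}(t)-\pi(a)-\pi(b)-t(ab)|\le1/M\quad\text{if }ab\in E,$$

*and $w_{ab}(t)<-2$ otherwise. If the values $\pi(a)$ have $O(\log M)$ bits, the sample can be built in time $M^{12+o(1)}$.*

**Proof.** Implicit constants may depend on $s$. Let $I(m,m',c)$ be the mutual information of the table

$$\theta_{xx'}=(1+xm+x'm'+xx'c)/4,\qquad x,x'\in\{-1,1\}.$$

It is smooth near $(0,0,\frac12)$. Put $\eta=M^{-3}$. At $(\eta,\eta,\frac12)$, its derivative in either mean is

$$g=\frac14\ln\frac{3+4\eta}{3-4\eta}-\frac12\ln\frac{1+\eta}{1-\eta}=-\frac\eta3+O(\eta^3),$$

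and its derivative in $c$ is $g'=\frac14\ln(9-16\eta^2)$. Since $g$ is small but nonzero, integer changes in the marginal counts allow fine adjustments of the weights.

Put $\kappa=2sg'$. Let $R$ be a power of two with $k<R\le2k$, and set $N=4RM^{10}$. Choose a multiple $\alpha_a$ of $R$ within $R$ of $\kappa\pi(a)/g$. Then

$$\alpha_a=O(M^4),\qquad g\alpha_a=\kappa\pi(a)+O(M^{-2}).$$

Let $\zeta$ be the least multiple of $R$ that is at least $12sM$. We build a sample whose columns satisfy

$$\sum_{\rm rows}x_a=\eta N+\alpha_a,\qquad \sum_{\rm rows}x_ax_b=\frac N2-\zeta\,\mathbf 1_{ab\notin E}\quad(a\ne b).\tag{5}$$

Start with $N/4+\eta N/2$ rows of all $1$ and $N/4-\eta N/2$ rows of all $-1$. These contribute the terms $\eta N$ and $N/2$. Fill the remaining rows with $2M^{10}$ blocks, each consisting of $k$ nonconstant columns of the Sylvester–Hadamard matrix of order $R$. These columns are balanced and pairwise orthogonal, so a block contributes nothing to (5).

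Within one block, replacing column $a$ by a constant sign changes its sum by $\pm R$, and changes no other quantity in (5). Alternatively, replacing column $b$ by the negative of column $a$ changes only the product sum for $ab$, by $-R$. Making $O(M^4)$ such replacements in distinct blocks gives (5). The logarithms defining $\alpha_a$ are needed to only $O(\log M)$ bits, so the running time is as stated.

The posterior means and product moment of any pair differ from $(\eta,\eta,\frac12)$ by $O(M^4/N)$. Also, $E_t[x_ax_b]=2t(ab)-1$. Taylor's formula gives, uniformly in $t$,

$$\begin{aligned}(N+s)\mu_{ab}(t)={}&(N+s)I(\eta,\eta,\tfrac12)-\tfrac32sg'+g(\alpha_a+\alpha_b)\\&+\kappa\,t(ab)-g'\zeta\,\mathbf 1_{ab\notin E}+O(\eta+M^8/N).\end{aligned}$$

Subtract the first two terms and divide by $\kappa$. The result is

$$w_{ab}(t)=\pi(a)+\pi(b)+t(ab)-\frac{\zeta}{2s}\mathbf 1_{ab\notin E}+O(M^{-2}).$$

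Since $\zeta/(2s)\ge6M$, both assertions follow for large $M$. ∎

**Theorem 9** *Fix a rational $s>0$ and any one of $S_{\rm joint},S_{\rm dom},S_{\rm int}$. On samples of $k$ binary variables with $N=O(k^{11})$, deciding reliable independence is coNP-hard when $q$ is part of the input. Under SETH, it cannot be decided in time $O(k^{q-2-\gamma})$ for any fixed $q\ge15$ and $\gamma>0$.*

**Proof.** Apply Proposition 8 to the graph and node values of Section 5, with $M=O(k)$ large enough that $1/M\le\delta/2$. Every pair outside $E$ is dominated by every edge of $G$, even in the interval order. As $G$ is connected, all trees of $S_{\rm int}$ lie in $G$.

If there is no cover, Proposition 6(a) shows that $W$ separates $X$ from $Z$ in every tree of $S_{\rm int}$. If there is a cover, take the distribution of Proposition 6(b) and mix in the uniform distribution with weight $\delta/2$. This gives a strictly positive prior whose weights meet the hypothesis of that proposition. Hence some tree of $S_{\rm joint}$ fails to separate $X$ from $Z$.

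For each of the three sets, the independence is therefore reliable iff there is no cover. The sample is built in time $k^{12+o(1)}$, so the proof of Theorem 7 applies when $r=q-2\ge13$. ∎

The theorem also holds with the exact posterior expectation of mutual information in place of $\mu$. For binary tables with all counts of order $N$, that expectation is $\mu_e(t)+1/(2(N+s))+O(N^{-2})$ [6]. The common shift is absorbed in $C_0$, and the remainder in the error of Proposition 8.

## 7 Conclusions

A partial order on the edges is enough to compute the common pattern efficiently. Unless P = NP, it is not enough to decide even three-variable conditional statements. Interval weights go further: they give all reliable conditional dependences within the cubic time that [13] spends on edges. Under SETH, reliable independences still cost one more power of $k$ for each conditioning variable, up to an additive constant in the exponent. This cost persists for binary data and for the usual prior strengths $s=1$ and $s=2$.

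The algorithms are exact for interval weights. Applied to intervals that enclose the IDM values, they report only statements that are reliable for $S_{\rm dom}$ and $S_{\rm joint}$, but they may miss some. This paper does not settle the complexity of reliable dependence for these two smaller sets. It also leaves open the exact exponent for independence with interval weights, which under SETH lies between $q-2$ and $q+2$ for $q\ge5$.
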